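# DUALITY AND PARTIAL REGULARIZATION FOR BOUNDED INF-SUP PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Introduction.** A real function $L$ on a product $X\times Y$ of nonempty sets determines a primal and a dual value,

$$\alpha:=\inf_{x\in X}\sup_{y\in Y}L(x,y),\qquad \beta:=\sup_{y\in Y}\inf_{x\in X}L(x,y).$$

Let $C\subset\mathbf R^X$ consist of the functions below some *column* $L(\cdot,y)$, and $D\subset\mathbf R^Y$ of the functions above some *row* $L(x,\cdot)$. With $\operatorname{cl}$ denoting pointwise closure, put

$$\alpha^*:=\inf_{u\in\operatorname{conv}D}\sup_Y u,\qquad \beta^*:=\sup_{v\in\operatorname{cl}\operatorname{conv}C}\inf_X v,\qquad \beta^\circ:=\sup_{v\in\operatorname{conv}C}\inf_X v .$$

Gwinner and Oettli [6, Theorem 3, Corollary 3] proved $\alpha^*=\beta^*$, and deduced $\alpha=\beta$ for convex $D$ and closed convex $C$. Their regularization adjoins all limits on the dual side and none on the primal side. We ask which limits are really needed, and we allow them to be shared between the two sides.

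Two kinds of earlier results bear on this question. The first kind assumes that the limits are present. This is expressed by compactness and semicontinuity on one side (Glicksberg [5], Fan [4]) or on both sides (Mertens [11]), by closedness of $C$ (Holzman [9, Theorem 2.2]), or by abstract substitutes (Cassese [3], Bachir [1]). Compactness alone is insufficient (Sion and Wolfe [16]). The second kind excludes *ladders*, that is, pairs of sequences $(x_i)$, $(y_j)$ for which the *height*

$$\lim_i\lim_j L(x_i,y_j)-\lim_j\lim_i L(x_i,y_j)$$

exists and is positive. This is the double limit method of Pták [12], Young [18], Simons [15] and Kindler [10]. For 0-1 functions Holzman [9, Theorem 3.1], improving [7], showed that all subproblems have a value in mixed strategies exactly when there is no ladder.

For bounded $L$ we combine the two approaches: *a limit is needed only along ladders, and only for one of the two sequences.* Let $\hat\alpha$, $\hat\beta$ be the values obtained by mixing with Radon measures. We proceed in three steps:

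1. Under the topological and measurability hypotheses (H1), (H2) below, we prove $\hat\alpha\le\hat\beta+2\theta$, where $\theta$ measures how badly a ladder can lack a good limit on both sides. The constant 2 is optimal. The theorem of [6] corresponds to adjoining all limits on one side. For countable sets we obtain $\beta^*=\beta^\circ$ from a closedness condition along ladders only.

2. For bounded Borel $L$ on complete metric spaces we show that $\hat\alpha=\hat\beta$ holds for all $L(x,y)+f(x)-g(y)$, with $f,g$ bounded and lower semicontinuous, if and only if $\theta=0$. For $0\le L\le1$ the largest gap lies between $\theta^3/(1+\theta)^2$ and $2\theta$, and the exponent 3 is optimal.

3. In the same setting, and for the same perturbations, we determine exactly when the closure in $\beta^*$ can be dropped. Apart from the ladders of step 2, the only obstruction is an independent sequence, in the sense of Rosenthal [13], without a good limit.

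Boundedness is not required in [6], but step 3 fails without it. A remark after Theorem 1 recovers the results of [6] for unbounded $L$ as well. Our necessity statements concern the whole family of perturbations; a single problem may have no gap in spite of the obstructions.

**Partial regularization (1).** We regard $X_0\times Y_0$ as the given problem and the remaining points of $X$ and $Y$ as adjoined limits. Our first hypothesis is

(H1): Each of $X$, $Y$ is a closed subset of the product of a complete metric space and a compact Hausdorff space; $X_0\subset X$ and $Y_0\subset Y$ are nonempty.

We write $d$ for the pseudometric coming from the metric factor, $P(X)$ for the Radon probability measures, and $[x]$ for the Dirac measure. A *finite mixture* is a probability measure of finite support. Putting a measure in place of an argument means integration. The second hypothesis is

(H2): $L$ is bounded. For all $\mu\in P(X)$, $\nu\in P(Y)$ the functions $L(\mu,\cdot)$ and $L(\cdot,\nu)$ are defined and Baire measurable, and the two iterated integrals have the same value $L(\mu,\nu)$.

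Here "Baire" refers to the $\sigma$-algebra generated by the continuous functions. (H2) holds for bounded Borel $L$ on metric spaces, because Radon measures there are carried by separable sets. It also holds for bounded $L$ with Baire rows if $X$ is discrete. We put

$$\hat\alpha:=\inf_{\mu\in P(X)}\sup_{y\in Y_0}L(\mu,y),\qquad \hat\beta:=\sup_{\nu\in P(Y)}\inf_{x\in X_0}L(x,\nu).$$

The *defects* of sequences in $Y$ and in $X$ are

$$\operatorname{def}(y_j):=\inf_{\bar y}\sup_{\mu\in P(X)}\big(\liminf_j L(\mu,y_j)-L(\mu,\bar y)\big),$$

$$\operatorname{def}(x_i):=\inf_{\bar x}\sup_{\nu\in P(Y)}\big(L(\bar x,\nu)-\limsup_i L(x_i,\nu)\big),$$

where $\bar y,\bar x$ range over the cluster points and $\inf\emptyset=+\infty$. Passing to subsequences preserves the height of a ladder and does not decrease defects. Neither sequence of a ladder has a constant subsequence. Let $\theta$ be the supremum of $0$ and of the numbers

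$$\min\{\text{height},\ \operatorname{def}(x_i),\ \operatorname{def}(y_j)\}$$

over all ladders in $X_0\times Y_0$.

We need two lemmas. A *selection* from sets $G_1,G_2,\dots$ is a sequence $y_j\in G_{n_j}$ with $n_1<n_2<\cdots$. The first lemma is a form of Pták's double limit principle, for which we give a short proof.

LEMMA 1. *Let $L$ be bounded and $a>b$. Let $p_n,q_n$ be finite mixtures with $L(p_i,q_j)\ge a$ for $i\le j$ and $L(p_i,q_j)\le b$ for $i>j$. Then there is a ladder of height at least $a-b$ whose sequences are selections from the supports of the $p_n$ and of the $q_n$.*

*Proof.* Let $X_1,Y_1$ be the unions of the supports, and $I$ a compact interval containing the range of $L$. Along a subsequence, the images of the $p_i$ under $x\mapsto L(x,\cdot)$ converge weakly on the compact metrizable space $I^{Y_1}$. Skorokhod's representation theorem gives random points $\xi_i\in\operatorname{supp}p_i$ whose rows, restricted to $Y_1$, have these laws and converge almost surely. Independently of them, choose $\eta_j\in\operatorname{supp}q_j$ in the same way for the columns. Then $\mathbf E\,L(\xi_i,\eta_j)=L(p_i,q_j)$, and

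$$V_i:=\lim_jL(\xi_i,\eta_j),\qquad U_j:=\lim_iL(\xi_i,\eta_j)$$

exist almost surely, with $\mathbf EV_i\ge a$ and $\mathbf EU_j\le b$. By Fatou's lemma, $\limsup V_i-\liminf U_j\ge a-b$ at some sample point where all these limits exist. Suitable subsequences at this point form the ladder. ∎

A *charge* on $Y_0$ is a positive linear functional $\tau$ on the bounded functions, and a *mean* is a charge of mass $\|\tau\|=1$. We write $\tau(B)$ for $\tau(1_B)$. By partitioning $B$ into sets of small oscillation one sees:

(1.1) If $\tau$ is a mean and $\tau(B)=1$, then on any finitely many bounded functions $\tau$ is approximated arbitrarily well by finite mixtures supported in $B$.

Let $\delta>0$, and let $\mathcal H$ be a family of bounded Baire functions on $Y$. We call a charge $\tau$ *singular* (for $\mathcal H,\delta$) in either of two cases:

(S1) For some $r>0$, $\tau$ vanishes on all $d$-balls of radius $r$.

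(S2) There are $h\in\mathcal H$, $c\in\mathbf R$ and a continuous $\varphi\ge0$ on $Y$ such that $h\le c$ on $\{\varphi=0\}$, and $\tau$ is carried by each set $B_n:=\{y\in Y_0\mid \varphi(y)<1/n,\ h(y)>c+\delta\}$.

Finite sets $G_n\subset Y_0$ are *admissible* for $\tau$ if, in case (S1), each $G_n$ has distance at least $r$ from its predecessors or, in case (S2), $G_n\subset B_n$. In both cases, once $G_1,\dots,G_{n-1}$ are chosen, $G_n$ is only required to lie in a certain set of full $\tau$-mass. Moreover:

(1.2) A selection $(y_j)$ from admissible sets has no cluster point in case (S1). In case (S2) every cluster point $\bar y$ satisfies $h(\bar y)+\delta\le\liminf h(y_j)$.

The next lemma is a decomposition in the spirit of Yosida and Hewitt [17].

LEMMA 2. *Under* (H1), *every mean $\tau$ on $Y_0$ is a norm convergent sum $\tau_0+\sum_{k\ge1}\tau_k$ of charges with the following properties. Each $\tau_k$, $k\ge1$, is singular, and there is a Radon measure $\nu_0$ on $Y$ with $\|\nu_0\|=\|\tau_0\|$ and*

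$$\tau_0(h)\le\int h\,d\nu_0+\delta\|\nu_0\|\qquad(h\in\mathcal H).$$

*Proof.* Regard $\tau$ as a Radon measure on the compact space $\Omega$ of ultrafilters on $Y_0$, so that $\tau(h)$ is the integral of $\tilde h(\eta):=\lim_\eta h$. Take a maximal family of disjoint Borel sets of positive measure on each of which the restriction of $\tau$ is singular. This family is countable. Let the $\tau_k$ be these restrictions and $\tau_0$ the remainder. No nonzero restriction of $\tau_0$ is singular.

The ultrafilters containing the trace of some ball of radius $1/m$ form an open set $\Omega_m$. The restriction of $\tau_0$ to its complement satisfies (S1) and hence vanishes. So $\tau_0$ is carried by $\Omega':=\bigcap_m\Omega_m$. Each $\eta\in\Omega'$ is Cauchy in the metric factor and therefore has a limit $\pi(\eta)\in Y$. The map $\pi$ is continuous, since an ultrafilter containing the trace of a closed neighbourhood of $\pi(\eta)$ has its limit in that neighbourhood. Thus the image $\nu_0$ of $\tau_0$ is a Radon measure.

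It suffices to show that $\tilde h\le h\circ\pi+\delta$ holds $\tau_0$-almost everywhere, for each $h\in\mathcal H$. Otherwise $\{h\circ\pi\le c,\ \tilde h>c+\delta\}$ has positive measure for some rational $c$. Finite Baire measures are inner regular with respect to zero sets. Hence there is a continuous $\varphi\ge0$ with $\{\varphi=0\}\subset\{h\le c\}$ such that

$$S:=\{\varphi\circ\pi=0,\ \tilde h>c+\delta\}$$

has positive measure. Every $\eta\in S$ contains all the sets $B_n$. The restriction of $\tau_0$ to $S$ thus satisfies (S2), a contradiction. ∎

THEOREM 1. *Under* (H1) *and* (H2) *we have $\hat\alpha\le\hat\beta+2\theta$.*

*Proof.* Fix $\delta>\theta$. In the space of bounded functions on $Y_0$, separate the convex set of all $L(\mu,\cdot)$ from the open convex set $\{h\mid\sup h<\hat\alpha\}$. This gives a mean $\tau$ on $Y_0$, and symmetrically a mean $\sigma$ on $X_0$, with

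$$(1.3)\qquad \tau(L(\mu,\cdot))\ge\hat\alpha,\qquad \sigma(L(\cdot,\nu))\le\hat\beta\qquad(\mu\in P(X),\ \nu\in P(Y)).$$

Apply Lemma 2 to $\tau$ with the functions $L(\mu,\cdot)$, and to $\sigma$ with the functions $-L(\cdot,\nu)$. Let $\nu_0,\mu_0$ be the resulting Radon measures, $t,s$ their masses, and

$$\tau':=\sum_{l\ge1}\tau_l,\qquad\sigma':=\sum_{k\ge1}\sigma_k.$$

We write $\sigma\tau L$ for the result of applying first $\tau$ in $y$ and then $\sigma$ in $x$, and $\tau\sigma L$ for the opposite order.

(i) We claim that for $k,l\ge1$

$$(1.4)\qquad \sigma_k\tau_lL-\tau_l\sigma_kL\le\delta\,\|\sigma_k\|\,\|\tau_l\|.$$

Normalize both charges, and suppose that $\sigma_k\tau_lL>a$ and $\tau_l\sigma_kL<b$ with $a-b>\delta$. By (1.1) we can choose alternately finite mixtures $p_n$ and $q_n$, with admissible supports, such that

$$\tau_l(L(p_n,\cdot))>a,\qquad L(p_n,q_j)<b\quad(j<n),$$

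$$\sigma_k(L(\cdot,q_n))<b,\qquad L(p_i,q_n)>a\quad(i\le n).$$

At each step the required strict inequalities hold for $\sigma_k$ in place of $p_n$, respectively for $\tau_l$ in place of $q_n$. Lemma 1 gives a ladder of height greater than $\delta$. Both its defects are at least $\delta$ by (1.2). This contradicts $\delta>\theta$.

(ii) From (1.3) and Lemma 2 we get

$$s\hat\alpha\le L(\mu_0,\nu_0)+\delta st+\tau'(L(\mu_0,\cdot)),$$

$$\hat\alpha\le L(x,\nu_0)+\delta t+\tau'(L(x,\cdot))\qquad(x\in X_0).$$

Apply $\sigma'$, which has mass $1-s$, to the second inequality and add the first. With

$$R:=L(\mu_0,\nu_0)+\tau'(L(\mu_0,\cdot))+\sigma'(L(\cdot,\nu_0))$$

this gives $\hat\alpha\le R+\delta t+\sigma'\tau'L$. Symmetrically, $\hat\beta\ge R-\delta s+\tau'\sigma'L$. Summing (1.4) we conclude

$$\hat\alpha-\hat\beta\le\delta\big(s+t+(1-s)(1-t)\big)=\delta(1+st)\le2\delta.\qquad∎$$

*Remark.* (i) Let $L$ be bounded on arbitrary sets. Make $X=X_0$ discrete, identify the points of $Y_0$ with their columns, let $Y$ be the closure of $Y_0$ in $\mathbf R^X$, and put $L(x,v):=v(x)$. Then $Y$ is compact and all $L(\mu,\cdot)$ are continuous, so $\theta=0$. We have $\hat\alpha=\alpha^*$, and every $L(\cdot,\nu)$ lies in $\operatorname{cl}\operatorname{conv}C$. Theorem 1 thus gives $\alpha^*\le\beta^*$, the nontrivial half of [6, Theorem 3].

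(ii) For unbounded $L$, let $\gamma<\alpha^*$ and let $F\subset X$ be finite. By compactness of the simplex over $F$ there is a finite $G\subset Y$ with $\max_{y\in G}L(p,y)>\gamma$ for all $p\in P(F)$. Theorem 1 on $F\times G$ gives a finite mixture $q$ with $L(\cdot,q)\ge\gamma$ on $F$. The functions $\min\{\gamma,L(\cdot,q)\}\in\operatorname{conv}C$ converge to $\gamma$ as $F$ increases. So again $\alpha^*\le\beta^*$.

(iii) For convex $C$ and $D$ our principle is elementary and needs no boundedness. In (ii) we then have $\alpha^*=\alpha$ and can replace $q$ by a point. Hence there are ultrafilters $\eta$ on $Y$ and, symmetrically, $\xi$ on $X$ with $\lim_\eta L(x,\cdot)\ge\alpha$ for all $x$ and $\lim_\xi L(\cdot,y)\le\beta$ for all $y$. Testing with a constant between $\beta$ and $\alpha$, we see that $\alpha=\beta$ under the following condition. Whenever $\lim_\xi\lim_\eta L>\lim_\eta\lim_\xi L$, either $C$ contains all real functions below the $\eta$-limit of the columns, or $D$ contains all real functions above the $\xi$-limit of the rows. The first alternative always holds if $C$ is closed, which is [6, Corollary 3].

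For countable sets the theorem removes the convexity from this last statement.

COROLLARY 1. *Let $X,Y$ be countable sets and $L$ bounded. Suppose that for every ladder whose rows converge pointwise to some $u$ and whose columns converge pointwise to some $v$, either $u$ is a uniform limit of elements of $\operatorname{conv}D$, or $v$ is a uniform limit of elements of $\operatorname{conv}C$. Then $\alpha^*=\beta^*=\beta^\circ$.*

*Proof.* Fix $\varepsilon>0$ and let $I$ be as in Lemma 1. Identify the $n$-th point $y$ of $Y$ with $(1/n,L(\cdot,y))\in[0,1]\times I^X$. Adjoining $\{0\}\times I^X$ gives a compact metrizable space $\hat Y$.

Enumerate the finite mixtures on $Y$ with rational weights. Put $q_y:=[y]$ for $y\in Y$. Let $q_{(0,v)}$ be the first mixture $q$ with $L(\cdot,q)\ge v-\varepsilon$, or a fixed mixture if there is none. This choice is Borel. Define $\hat X$ and $p_\xi$ symmetrically, and extend $L$ by $L(\xi,\eta):=L(p_\xi,q_\eta)$.

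Apply Theorem 1 on $\hat X\times\hat Y$ with $X_0:=X$, $Y_0:=Y$. Radon measures act as countable mixtures of original points, so boundedness gives $\hat\alpha=\alpha^*$ and $\hat\beta=\beta^\circ$. Every ladder in $X\times Y$ has a subladder converging to points $(0,u)$, $(0,v)$. By hypothesis and dominated convergence one of its defects is at most $\varepsilon$. Hence $\alpha^*\le\beta^\circ+2\varepsilon$. ∎

The two extreme cases, $C$ closed and no ladders, give the existence of the value in [9, Theorem 2.2 and Remark 2.7] and the countable case of [9, Theorem 3.1].

*Example.* The constant 2 cannot be lowered. Let $X=Y=X_0=Y_0=\{0\}\cup\{1/n\}\cup\{-n\}\subset\mathbf R$, where $n=1,2,\dots$, and let $N>1$. Let $L$ be skew-symmetric with

$$L(0,1/j)=1,\qquad L(1/i,-j)=N\ \ (i\le j),\qquad L(1/i,-j)=-1\ \ (i>j),$$

and zero wherever this does not determine it. Every ladder has a subsequence in $\{1/n\}$ on one side. Since $\lim_jL(x,1/j)-L(x,0)=1$ for all $x$, skew-symmetry gives $\theta\le1$. For $q_j:=(1-1/N)[1/j]+(1/N)[-j]$ we have $\lim_jL(x,q_j)\ge1-1/N$ for all $x$. Hence $\hat\alpha=-\hat\beta\ge1-1/N$.

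**Partial regularization (2).** From now on we work under

(H3): $X=X_0$ and $Y=Y_0$ are complete metric spaces, and (H2) holds.

Then

$$(2.1)\qquad \beta^\circ\le\hat\beta\le\hat\alpha\le\alpha^*=\beta^*.$$

For bounded lower semicontinuous $f:X\to\mathbf R$ and $g:Y\to\mathbf R$ put

$$L_{f,g}(x,y):=L(x,y)+f(x)-g(y).$$

An equality between values holds *stably* if it holds for all $L_{f,g}$. Let $\Gamma$ be the supremum of $\hat\alpha-\hat\beta$ over these functions.

We call $(y_j)$ *irregular* if it has no cluster point, or if it converges to some $\bar y$ and there is a *witness* $x_0\in X$ with

$$\liminf_jL(x_0,y_j)-L(x_0,\bar y)>0.$$

We call $(x_i)$ irregular if it has no cluster point, or if it converges to some $\bar x$ and there is a witness $y_0\in Y$ with

$$L(\bar x,y_0)-\limsup_iL(x_i,y_0)>0.$$

The left-hand sides are the *margins* of the witnesses. A ladder is irregular if both its sequences are. Two observations will be used repeatedly.

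(2.2) If a sequence has defect greater than $\delta\ge0$, then it has no cluster point, or it has a convergent subsequence with a witness of margin greater than $\delta$.

Indeed, take a convergent subsequence and a measure as in the definition of the defect. Fatou's lemma yields a point at which the strict inequality holds along a further subsequence. Conversely, irregular sequences have positive defect. So $\theta>0$ if and only if there is an irregular ladder.

(2.3) A witness for $L_{f,g}$ is a witness for $L$, with at least the same margin.

This is immediate from the lower semicontinuity of $f$ and $g$.

THEOREM 2. *Under* (H3), *$\hat\alpha=\hat\beta$ holds stably if and only if there is no irregular ladder. More precisely, if $0\le L\le1$, then*

$$\frac{\theta^3}{(1+\theta)^2}\le\Gamma\le2\theta .$$

*Proof.* After rescaling it suffices to prove the two estimates.

(i) A ladder for $L_{f,g}$ becomes a ladder for $L$ of the same height when we pass to subsequences along which $f(x_i)$ and $g(y_j)$ converge. By (2.2) and (2.3), $\theta(L_{f,g})\le\theta(L)$. Theorem 1 gives $\Gamma\le2\theta$.

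(ii) Let $0<\delta<\theta$. By (2.2) there is a ladder $(x_i)_{i\ge1},(y_j)_{j\ge1}$ of height greater than $\delta$, each of whose sequences either has no cluster point, or converges and has a witness of margin greater than $\delta$. Denote the limits by $\bar x,\bar y$ and the witnesses by $y_0,x_0$ as above. Where no witness is needed, choose the point arbitrarily.

Let $A$, $B$ be the closures of $\{x_0,x_1,\dots\}$ and $\{y_0,y_1,\dots\}$. After passing to subsequences, the limits

$$v(x):=\lim_jL(x,y_j)\quad(x\in A),\qquad u(y):=\lim_iL(x_i,y)\quad(y\in B)$$

exist. The numbers $a:=\lim v(x_i)$ and $b:=\lim u(y_j)$ satisfy $a-b>\delta$. With $s:=\delta/(1+\delta)$ define

$$f(x):=-(1-s)L(x,y_0)-s\,v(x)\ \text{ on }A,\qquad f:=0\ \text{ off }A,$$

$$g(y):=(1-s)L(x_0,y)+s\,u(y)\ \text{ on }B,\qquad g:=1\ \text{ off }B.$$

Since $f\le0$ and $g\le1$, lower semicontinuity has to be checked only at $\bar x$ and $\bar y$, if they exist. There it holds, because $\lim f(x_i)-f(\bar x)$ and $\lim g(y_j)-g(\bar y)$ are both at least $(1-s)\delta-s=0$.

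Put $p_i:=(1-s)[x_0]+s[x_i]$, $q_j:=(1-s)[y_0]+s[y_j]$, and

$$\kappa:=(1-s)^2L(x_0,y_0)+s(1-s)\big(u(y_0)+v(x_0)\big).$$

Then $f(p_i)\to-\kappa-s^2a$ and $g(q_j)\to\kappa+s^2b$. For all $x$ and $y$,

$$\liminf_jL(x,q_j)+f(x)\ge0,\qquad\limsup_iL(p_i,y)-g(y)\le0.$$

By Fatou's lemma, $L_{f,g}$ has $\hat\alpha\ge-\kappa-s^2b$ and $\hat\beta\le-\kappa-s^2a$. Thus $\Gamma\ge s^2(a-b)\ge\delta^3/(1+\delta)^2$. ∎

*Remark.* The obstruction consists of two sequences, at most two limits and at most two witnesses. Its absence is inherited by closed subproblems, and by $\phi\circ L$ for continuous increasing $\phi$ (provided (H2) holds for $\phi\circ L$, as it does for Borel $L$).

If $Y$ is compact and the rows are upper semicontinuous, no sequence in $Y$ is irregular; this is the situation of [4], [5]. If $X$ is discrete, then $\hat\alpha=\beta^*$. In this case the closure in [6] can be replaced stably by barycentres exactly when no ladder has an irregular sequence $(y_j)$.

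In the next application no single side need be semicontinuous.

COROLLARY 2. *Let $X,Y$ be compact metric spaces and $L$ bounded and Borel. Suppose that $L$ is separately continuous at each point outside a set $E$ which meets every $\{x\}\times Y$ and every $X\times\{y\}$ at most once. Then $\hat\alpha=\hat\beta$ holds stably.*

*Proof.* Suppose there is an irregular ladder with iterated limits $a>b$. We may assume that each sequence has distinct terms. The limits and witnesses satisfy $(x_0,\bar y)\in E$ and $(\bar x,y_0)\in E$. At most one $(x_i,\bar y)$ and at most one $(\bar x,y_j)$ lie in $E$, so

$$a=\lim_i L(x_i,\bar y),\qquad b=\lim_j L(\bar x,y_j).$$

As $a\ne b$, the point $(\bar x,\bar y)$ lies in $E$. Hence $x_0=\bar x$ and $y_0=\bar y$. The witness inequalities now read $b>L(\bar x,\bar y)>a$, a contradiction. ∎

This covers arbitrary bounded Borel discontinuities along a diagonal, with arbitrary values at ties. "Once" cannot be replaced by "twice": the game of Sion and Wolfe [16] is discontinuous only along two parallel segments.

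*Example.* The exponent 3 cannot be lowered. Let $X=Y=\{0,2\}\cup\{1/n\}$ and $0<\varepsilon<1$. Let $L$ be skew-symmetric with

$$L(1/i,1/j)=\varepsilon\ \ (i<j),\qquad L(1/i,0)=1,\qquad L(0,2)=\varepsilon,\qquad L(1/i,2)=0.$$

The function $L(x,0)-\lim_jL(x,1/j)$ equals $1-\varepsilon$ at $1/i$, $1$ at $0$, and $-\varepsilon$ at $2$. Hence $\theta=\varepsilon$.

For $L_{f,g}$ take $\sigma,\tau$ as in (1.3), and let $s,t$ be the masses of their purely finitely additive parts. Then

$$\hat\alpha-\hat\beta\le\sigma\tau L-\tau\sigma L=2\varepsilon st.$$

Replace the purely finitely additive part of $\tau$ by $t[0]$, and insert the resulting measure in (1.3). Since $g$ is lower semicontinuous, we obtain $\hat\beta\ge\hat\alpha+t\big((1-\varepsilon)s-\varepsilon\big)$. A positive gap therefore forces $s<\varepsilon/(1-\varepsilon)$, and symmetrically $t<\varepsilon/(1-\varepsilon)$. Thus $\Gamma\le2\varepsilon^3/(1-\varepsilon)^2$. The function $(L+1)/2$ is the required example with values in $[0,1]$.

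**Partial regularization (3).** We now return from Radon measures to $\operatorname{conv}C$. Continuous functions $h_n$ on a compact space $K$ are *independent* if there are $a>b$ such that, for every $N\subset\mathbf N$, some point of $K$ satisfies $h_n\ge a$ for $n\in N$ and $h_n\le b$ for $n\notin N$.

A sequence $(y_n)$ is called independent if its columns are continuous and independent on some compact $K\subset X$. For sequences in $X$ we use the rows in the same way.

We shall use Rosenthal's dichotomy [13], combined with the fact that convex hulls preserve weak precompactness [14], [2]:

(3.1) Let $\mathcal F$ be a uniformly bounded family of continuous functions on a compact metric space. If some sequence in $\operatorname{conv}\mathcal F$ has no pointwise convergent subsequence, then $\mathcal F$ contains an independent sequence.

The connection between independence and barycentres goes back to Haydon [8], and the splitting construction in the next proof is of the kind used in [2], [14]. The additional point is to treat discontinuous columns by producing an irregular ladder.

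LEMMA 3. *Assume* (H3). *Suppose that there is no irregular ladder, and that no sequence in $Y$ is both irregular and independent. Let $\tau$ be a mean on $Y$ which is singular for the rows of some $L_{f,g}$ and some $\delta>0$. Then for each $\mu\in P(X)$ there is a Borel function $\psi$ with $|\psi|\le\sup|L|$ and*

$$\tau(L(x,\cdot))\le\psi(x)\ \text{ outside a $\mu$-null set},\qquad\int\psi\,d\mu=\tau(L(\mu,\cdot)).$$

*Proof.* By (1.2) and (2.3), every selection from sets admissible for $\tau$ has a subsequence which is irregular for $L$.

The set function $E\mapsto\tau\big(\int_EL(x,\cdot)\,d\mu(x)\big)$ is additive and bounded in modulus by $\sup|L|\cdot\mu(E)$. Let $\psi$ be its density. If the asserted inequality fails, there are $b<a<a'$ such that

$$S:=\{x\mid\psi(x)<b,\ \tau(L(x,\cdot))>a'\}$$

has positive outer measure. Take a measurable hull of $S$ within $\{\psi<b\}$, and in it a compact set $K$ of positive measure. Call a Borel subset of $K$ *large* if its measure is positive. Every large set meets $S$.

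By (1.1) there is a net $(q_\gamma)$ of finite mixtures which converges to $\tau$ on every bounded function, and whose supports eventually lie in any prescribed set of full $\tau$-mass. We distinguish two cases.

(i) For some large $E$, and cofinally many $\gamma$, we have $L(\cdot,q_\gamma)\le a$ almost everywhere on $E$. We use only these $\gamma$. The support of $\mu|_E$ is large, so it contains a point $\bar x\in S$. Choose $q_0$ from the net with $L(\bar x,q_0)>a'$. Then choose alternately $x_n\in S\cap E$ and $q_n$ from the net, with admissible supports, such that

$$d(x_n,\bar x)<1/n,\qquad L(x_n,q_j)\le a\quad(0\le j<n),\qquad L(x_i,q_n)>a'\quad(1\le i\le n).$$

The first two conditions define a large subset of $E$, which meets $S$. The third holds eventually along the net because $x_i\in S$.

Lemma 1 gives a ladder, and we may assume that its sequence in $Y$ is irregular. Its sequence in $X$ converges to $\bar x$, and $L(x_n,q_0)\le a<a'<L(\bar x,q_0)$. So some point of $\operatorname{supp}q_0$ is a witness along a subsequence. We have obtained an irregular ladder, contrary to assumption.

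(ii) Otherwise, for every large $E$, the set $E\cap\{L(\cdot,q_\gamma)>a\}$ is eventually large. So is $E\cap\{L(\cdot,q_\gamma)<b\}$, because

$$\int_EL(x,q_\gamma)\,d\mu\to\int_E\psi\,d\mu<b\,\mu(E).$$

Starting from $K_\emptyset:=K$, we construct large compact sets $K_e$ indexed by finite 0-1 words. Given those of length $n-1$, choose $q_n$ from the net, with admissible support, so that both parts of each $K_e$ are large. By Lusin's theorem there are large compact sets

$$K_{e1}\subset K_e\cap\{L(\cdot,q_n)>a\},\qquad K_{e0}\subset K_e\cap\{L(\cdot,q_n)<b\}$$

on which the columns of all points of $\operatorname{supp}q_n$ are continuous.

On the compact set $K^*:=\bigcap_n\bigcup_{|e|=n}K_e$ all columns used are continuous. Every infinite 0-1 word is realized by a point of $K^*$, so no subsequence of $L(\cdot,q_n)$ converges pointwise there. By (3.1), $\bigcup_n\operatorname{supp}q_n$ contains an independent sequence. Its terms are distinct, so a subsequence is a selection from the supports, and a further subsequence is irregular. This is again a contradiction. ∎

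THEOREM 3. *Assume* (H3).

(a) *$\beta^*=\hat\beta$ holds stably if and only if there is no irregular ladder and no sequence in $Y$ is both irregular and independent.*

(b) *$\beta^*=\beta^\circ$ holds stably if and only if there is no irregular ladder and no sequence in $X$ or in $Y$ is both irregular and independent.*

*Proof.* By (2.1), $\beta^*=\beta^\circ$ is equivalent to the two equalities $\alpha^*=\hat\beta$ and $\hat\alpha=\beta^\circ$. The second is the first for the function $(y,x)\mapsto-L(x,y)$. So it suffices to prove (a).

(i) Sufficiency. Let $L':=L_{f,g}$, with values $\alpha^*,\hat\alpha,\hat\beta$, and let $\delta>0$. Separation as in (1.3), now with finite mixtures, gives a mean $\tau$ with $\tau(L'(x,\cdot))\ge\alpha^*$ for all $x$. Lemma 2, applied to the rows of $L'$, yields

$$\alpha^*\le L'(x,\nu_0)+\delta+\sum_{k\ge1}\tau_k(L'(x,\cdot))\qquad(x\in X).$$

Let $\mu\in P(X)$. Lemma 3 applies to each normalized $\tau_k$. Its conclusion carries over from $L$ to $L'$ by adding $f(x)-\tau_k(g)/\|\tau_k\|$ to $\psi$. Integrating, and using $\|\nu_0\|+\sum_{k\ge1}\|\tau_k\|=1$, we obtain

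$$\alpha^*\le L'(\mu,\nu_0)+\delta+\sum_{k\ge1}\tau_k(L'(\mu,\cdot))\le\delta+\sup_yL'(\mu,y).$$

Hence $\alpha^*\le\hat\alpha$. By Theorem 2 and (2.1), $\beta^*=\hat\beta$.

(ii) Necessity. An irregular ladder is excluded by Theorem 2 and (2.1). Assume $0\le L\le1$, and let $(y_n)$ be irregular and independent on $K$, with levels $a>b\ge0$. If $y_n\to\bar y$, let $x_0$ be a witness and $\delta$ its margin. Otherwise take any $x_0$ and $\delta:=1$. Put $s:=\delta/(1+\delta)$ and fix $0<\varepsilon<s(a-b)/2$.

Passing to a subsequence, we may assume that $L(x_0,y_n)$ has a limit $c$ and that $|L(x_0,y_n)-c|\le\varepsilon$ for all $n$. We may also assume $x_0\notin K$: replace $K$ by a suitable one of $K\cap\{L(\cdot,y_1)\ge a\}$ and $K\cap\{L(\cdot,y_1)\le b\}$, and discard $y_1$.

Let $\lambda$ be the coin tossing measure on $Z:=\{0,1\}^{\mathbf N}$, and let $(U_n)$ enumerate the clopen sets of measure at most $\varepsilon$. Let $W$ consist of the pairs $(x,z)\in K\times Z$ such that, for every $n$,

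$$L(x,y_n)\ge a\ \text{ if }z\in U_n,\qquad L(x,y_n)\le b\ \text{ if }z\notin U_n.$$

The set $W$ is compact and, by independence, projects onto $Z$. It therefore carries a Radon probability measure with second marginal $\lambda$. Let $\mu$ be the first marginal, and $A$ the projection of $W$ to $K$. Then $L(\mu,y_n)\le b+\varepsilon$ for all $n$. On the other hand, every finite subset of $Z$ lies in some $U_n$. So for each finite subset of $A$ some column $L(\cdot,y_n)$ is at least $a$ on it.

Put $f:=-a1_A-c1_{\{x_0\}}$. Let $g:=0$ on the closure of $\{y_n\}$ and $g:=2$ elsewhere. Both functions are lower semicontinuous. On each finite subset of $X$ some column of $L':=L_{f,g}$ is at least $-\varepsilon$, whence $\alpha^*\ge-\varepsilon$. For $\mu':=(1-s)[x_0]+s\mu$ we have

$$L'(\mu',y_n)\le\varepsilon-s(a-b),$$

$$L'(\mu',\bar y)\le-(1-s)\delta+s(1-a)=-sa\quad\text{if $\bar y$ exists},$$

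and $L'(\mu',y)\le-1$ for all other $y$. Therefore

$$\hat\beta\le\varepsilon-s(a-b)<-\varepsilon\le\alpha^*=\beta^*.\qquad∎$$

COROLLARY 3. *Let $X,Y$ be compact metric spaces and $L$ bounded and Borel. Suppose that $L$ is separately continuous at each point outside a set which meets every $\{x\}\times Y$ and every $X\times\{y\}$ in a countable set. Then $\beta^*=\beta^\circ$ holds stably if and only if there is no irregular ladder. In particular it holds under the hypotheses of Corollary 2.*

*Proof.* An irregular sequence $(y_n)$ converges, so its columns converge outside a countable set. The columns of an independent sequence diverge at uncountably many points. The same applies to sequences in $X$, and Theorem 3(b) gives the claim. ∎

*Remark.* On discrete spaces there are no independent sequences, and every ladder has an irregular subladder. Here Theorem 3(b) reduces to the double limit criterion.

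At the other extreme, let $X,Y$ be compact metric spaces and $L$ bounded, with lower semicontinuous columns and upper semicontinuous rows. Then $L$ is Borel, since $L(x,y)$ is the infimum of $\sup_{y'\in V}L(x,y')$ over the members $V\ni y$ of a countable base. There are no irregular sequences, and we obtain the bounded metrizable case of Mertens' theorem [11].

*Examples.* (i) The condition on independent sequences does not follow from the condition on ladders. Let $X=\{0,1\}^{\mathbf N}$, let $Y$ be the discrete set of clopen sets of coin tossing measure at most $1/2$, and let $L(x,y):=1_y(x)$. No sequence in $X$ is irregular. Nevertheless $\hat\beta=\hat\alpha=1/2$ and $\beta^*=1$.

(ii) Boundedness cannot be omitted from Theorem 3(b) or Corollary 1. On $X=Y=\{1,2,\dots\}$ put $L(i,i):=2^i$ and $L(i,j):=0$ for $i\ne j$. There is no ladder and no independent sequence, but $\beta^\circ=0$ and $\beta^*=\alpha^*=1$.
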